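\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ksf}{\kappa_{\rm sf}}
\newcommand{\Dst}{D_{\rm st}}
\newcommand{\Dsf}{D_{\rm sf}}
\newcommand{\Dgo}{D_{\rm go}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\vc}{v_{\rm c}}
\newcommand{\tf}{t_{\rm f}}
\newcommand{\jj}{\mathrm{j}}

\title{Safe Connected Cruise Control up to the Time Headway:\\ The Exact Critical Lag for Small Safety Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Connected cruise control (CCC) has to keep a safe time headway although the vehicle executes its commands with a lag.
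Chen, Orosz, and Molnar certified a region of safe CCC gains with a control barrier function.
Their region bounds the distance gain from above, and for their benchmark parameters it vanishes at a lag of $0.31$\,s.
We keep their model, which has no input limits, and their assumptions on the traffic, but we allow any invariant subset of the safe set that contains the equilibria.
We prove that if the lag is shorter than the time headway $1/\kappa$ of the range policy, then for any nonnegative speed gains every distance gain above an explicit, large bound is safe.
Conversely, no gains are safe at lags of $1/\kappa$ or more, provided that the required headway exceeds $1/(2\kappa)$ and the standstill margin is small, in an explicit sense, relative to the limits on speed, speed difference, and braking.
The benchmark meets these conditions, so its critical lag is exactly $1/\kappa\approx1.67$\,s.
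Under the same conditions, the smallest safe distance gain diverges as the inverse square of the distance to the critical lag.
We also certify moderate gains outside the earlier region, and we show that, with a single predecessor, safety can be combined with plant and string stability exactly for lags below $1/(2\kappa)$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} communication lets a connected automated vehicle (CAV) react to traffic that its own sensors cannot see.
{\em Connected cruise control} (CCC) uses this information by feeding back the distance to the preceding vehicle and the speeds of several vehicles ahead~\cite{zhang}.
The law is simple and has been tested on the road~\cite{ge}, so it is important to know when it is safe.

Control barrier functions (CBFs)~\cite{ames} and their extensions to higher relative degree~\cite{nguyen,xiao} are a standard tool for this question.
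They have produced {\em safety charts}, that is, regions of provably safe gains, for one predecessor~\cite{he,molnar} and for several~\cite{itsc}.
Collision avoidance of linear car-following laws has also been derived from external positivity~\cite{lunze} and, for lag-free vehicles, from polyhedral invariant sets~\cite{theodosis}.
The closest work to this paper is that of Chen, Orosz, and Molnar~\cite{chen}, who added a first-order lag $\xi$ to the vehicle.
Their main theorem confines the distance gain to an interval, and they identified the lag $\xi_{\rm cr}$ at which this interval disappears as the critical lag of CCC.
Other guarantees under lag change the controller.
They use the acceleration of the predecessor~\cite[Thm.~4]{chen},~\cite{theodosis}, backstepping CBFs~\cite{ccta}, or lag-compensating CBFs~\cite{acc}.

For string stability, the limitation caused by lag is well understood: without communication, the time headway must be at least twice the lag or delay~\cite{darbha,ma}.
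We know of no comparable result for the safety of CCC.
The condition in~\cite{chen} is sufficient only, so its failure does not show that the vehicle can be driven out of the safe set.
This paper determines where the limit lies.
Safety is understood as in Definition~\ref{def:safe} below, and $1/\kappa$ is the time headway of the range policy.
Our contributions are the following.
\begin{itemize}
\item Under the traffic assumptions of~\cite{chen}, we give a closed-form region of safe gains that strictly contains the earlier one for every $\xi<1/\kappa$. For any connectivity structure and any nonnegative speed gains, it includes all sufficiently large distance gains (Theorem~\ref{thm:suff}).
\item Under explicit smallness conditions on the safety margins, we derive necessary conditions for safety (Theorem~\ref{thm:nec}). They show that the critical lag is exactly $1/\kappa$, and that the smallest safe distance gain has exact order $(1-\xi\kappa)^{-2}$ near it (Corollary~\ref{cor:lag}). For the parameters of~\cite{chen}, this lag is $5.4$ times $\xi_{\rm cr}$.
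\item We relate safety to stability. For one predecessor, gains that are safe, plant stable, and string stable exist if and only if $\xi<1/(2\kappa)$ (Corollary~\ref{cor:stab}).
\item When the required and desired headways agree, the predecessor's acceleration is bounded, and the traffic stays sufficiently below the speed limit, we give a sharper condition that certifies moderate gains at about twice $\xi_{\rm cr}$ for those parameters (Theorem~\ref{thm:mod}).
\end{itemize}

Section~\ref{sec:ccc} describes the model and Section~\ref{sec:stab} its stability.
Section~\ref{sec:back} defines safe gains and recalls the known certificate.
Section~\ref{sec:safe} states the results, Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Connected Cruise Control}\label{sec:ccc}

We use the model of~\cite{chen}.
The CAV has speed $v_0$ and acceleration $a_0$, and it follows a vehicle of speed $v_1$ at distance $D_0$.
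It realizes the command $u_0$ with lag $\xi>0$:
\begin{equation}\label{eq:sys}
\dot D_0=v_1-v_0,\qquad \dot v_0=a_0,\qquad \xi\dot a_0=u_0-a_0 .
\end{equation}
It also receives the speeds $v_k$, $k\in\Phi$, of vehicles farther ahead, where $\Phi\subset\{2,3,\dots\}$ is finite and possibly empty.
With $\Phi_1=\{1\}\cup\Phi$, the CCC law is
\begin{equation}\label{eq:ccc}
u_0=A\big(V(D_0)-v_0\big)+\sum_{k\in\Phi_1}B_k\big(W(v_k)-v_0\big),
\end{equation}
where the range policy and the speed policy are
\begin{equation}
V(D)=\min\{\kappa(D-\Dst),\vmax\},\qquad W(v)=\min\{v,\vmax\}.
\end{equation}
Here $\kappa>0$, $\Dst$ is the standstill distance, and $\vmax>0$ is the speed limit.
The range policy saturates at $\Dgo=\Dst+\vmax/\kappa$.
The distance gain $A$ and the speed gains $B_k$ are nonnegative throughout, and $u_0$ is not constrained.
We write $x_+=\max\{x,0\}$ and
\begin{equation}
w=v_1-v_0,\qquad e=V(D_0)-v_0,\qquad a_1=\dot v_1,\qquad B=\sum_{k\in\Phi_1}B_k .
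\end{equation}
An {\em equilibrium} is a state $(D_0,v_0,a_0,v_1)$ with $a_0=0$ and $v_0=v_1=V(D_0)=v^*\ge0$.
Our examples use the benchmark in Table~\ref{tab:par}.

\begin{table}[h]
\caption{Benchmark parameters, taken from~\cite{chen}}\label{tab:par}
\centering
\begin{tabular}{lll}
\toprule
Quantity & Symbol & Value\\
\midrule
inverse of desired and required headway & $\kappa,\ \ksf$ & $0.6,\ 0.6$ 1/s\\
desired and required standstill distance & $\Dst,\ \Dsf$ & $5,\ 1$ m\\
limits on speed and speed difference & $\vmax,\ \bar v$ & $30,\ 15$ m/s\\
limits on braking and acceleration & $\amin,\ \amax$ & $7,\ 3$ m/s$^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Stability Analysis}\label{sec:stab}

We record two standard facts.
Near an equilibrium with $0<v^*<\vmax$, the CAV has the characteristic polynomial $\xi s^3+s^2+(A+B)s+A\kappa$.
By the Routh--Hurwitz criterion, it is {\em plant stable} if and only if
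\begin{equation}\label{eq:plant}
A>0,\qquad A+B>\xi\kappa A .
\end{equation}

Define the polynomials
\begin{equation}\label{eq:poly}
n(s)=B_1s+A\kappa,\qquad m(s)=\xi s^2+s+A,\qquad p(s)=n(s)+s\,m(s),
\end{equation}
and the dimensionless parameters
\begin{equation}\label{eq:nondim}
a=\xi A,\qquad b=\xi B_1,\qquad \theta=\xi\kappa .
\end{equation}
For $\Phi=\emptyset$, the transfer function from $v_1$ to $v_0$ is $n/p$.
A plant stable CAV is then {\em string stable} if $|n(s)|<|p(s)|$ at $s=\jj\Omega/\xi$ for all $\Omega>0$.
With $X=\Omega^2-a$, direct expansion gives
\begin{equation}
\xi^4\big(|p(s)|^2-|n(s)|^2\big)=\Omega^2\big(X^2+(1-2b)X+a(1-2\theta)\big).
\end{equation}
Taking $X=0$ shows that string stability requires $\theta<1/2$, which is the classical headway bound, cf.~\cite{darbha}.
The discriminant shows that string stability holds if
\begin{equation}\label{eq:string}
4a(1-2\theta)>(1-2b)^2 .
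\end{equation}

\section{Background on Safety Certificates}\label{sec:back}

The safe set is $\mathcal S=\{h\ge0\}$, given by the time headway criterion
\begin{equation}
h=\ksf(D_0-\Dsf)-v_0 .
\end{equation}
As in~\cite{chen}, we always assume $\ksf\ge\kappa$ and $\Delta:=\Dst-\Dsf>0$.

Fix $\bar v>0$ and $\amin>0$.
A solution of (\ref{eq:sys},\ref{eq:ccc}) on an interval $[0,\tf]$, with $v_1$ absolutely continuous and the other $v_k$ measurable, is an {\em admissible motion} if
\begin{equation}\label{eq:adm}
v_0\ge0,\qquad |v_k-v_0|\le\bar v\quad(k\in\Phi_1),\qquad a_1\ge-\amin\ \text{ a.e.}
\end{equation}
These are the traffic assumptions of~\cite[Thm.~3]{chen}.
They involve no driver model, and they do not bound $a_1$ from above.

\begin{definition}\label{def:safe}
The gains are {\em safe} if some subset of $\mathcal S$ contains all equilibria and is forward invariant along all admissible motions.
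\end{definition}

The set reachable from the equilibria is invariant.
Hence the gains are safe if and only if $h\ge0$ along every admissible motion that starts from an equilibrium.

The certificate of~\cite{chen} uses the extended CBF $h_{\rm e}=\ksf w-a_0+\gamma h$.
Let
\begin{equation}\label{eq:F}
F=\Big(|\ksf-\xi\ksf^2-B_1|+\sum_{k\in\Phi}B_k\Big)\bar v+\xi\ksf\amin,\qquad
\sigma=\frac{1-\xi\ksf}{2\xi},\qquad \bar A=\xi\sigma^2 .
\end{equation}
Theorem~3 of~\cite{chen} states that, for $\gamma>0$, the set $\{h\ge0,\ h_{\rm e}\ge0\}$ is forward invariant along admissible motions if
\begin{equation}\label{eq:old}
\frac{F}{\kappa\Delta}\le A\le\bar A-\xi(\gamma-\sigma)^2 .
\end{equation}
This set contains the equilibria, so such gains are safe.
Condition (\ref{eq:old}) requires $\sigma>0$, and it is weakest for $\gamma=\sigma$.
By~\cite[Cor.~3]{chen}, it can be met only if
\begin{equation}
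\xi\le\xi_{\rm cr}=\Big(\ksf+2\sqrt{\ksf\amin/(\kappa\Delta)}\Big)^{-1}.
\end{equation}

The upper bound $\bar A$ has a simple meaning.
Differentiating $\dot h=\ksf w-a_0$ gives
\begin{equation}\label{eq:osc}
\xi\ddot h+(1-\xi\ksf)\dot h+Ah=AY+r,
\end{equation}
where
\begin{align}
Y&=h-e=\ksf(D_0-\Dsf)-V(D_0),\\
r&=\xi\ksf a_1+(\ksf-\xi\ksf^2)w-\sum_{k\in\Phi_1}B_k\big(W(v_k)-v_0\big).
\end{align}
Since $W(v)\le v$, admissible motions satisfy $r\ge-F$.
The oscillator (\ref{eq:osc}) has real characteristic roots exactly when $A\le\bar A$.
For larger $A$ its impulse response changes sign, and a lower bound on $r$ no longer bounds $h$ from below.

\section{Safe Connected Cruise Control}\label{sec:safe}

We first certify gains in the oscillatory range $A>\bar A$.
Then we show that the resulting range of lags is the largest possible, and finally we consider gains of moderate size.

\subsection{Safe Gains Without an Upper Bound}

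The key step is a bound on the range policy error $e$.
For $\xi<1/\kappa$ and $A>0$, let
\begin{equation}
\begin{gathered}
\omega=\sqrt{A/\xi},\qquad \lambda_0=\frac{1-\xi\kappa}{2\xi},\qquad \lambda=\min\{A,\lambda_0\},\\
M_1=\frac{(\kappa+B)\bar v}{\xi},\qquad M_2=M_1+2\kappa\amin+\kappa^2\bar v,
\end{gathered}
\end{equation}
and define
\begin{equation}\label{eq:E}
E_1=\frac2\lambda\sqrt{\kappa^2\bar v^2+\frac{M_1^2}{\omega^2}},\qquad
E_2=\frac{2M_2/\lambda+8\kappa\bar v}{\omega-8\kappa},\qquad E=\min\{E_1,E_2\},
\end{equation}
with $E_2=\infty$ if $\omega\le8\kappa$.

\begin{lemma}\label{lem:err}
If $\xi<1/\kappa$ and $A>0$, then $|e|\le E$ along every admissible motion that starts from an equilibrium.
\end{lemma}

Thus the error is $O(A^{-1/2})$, even though $a_1$ has no upper bound and the policies may enter and leave saturation arbitrarily often.
For $A>\bar A$, denote the half-period of (\ref{eq:osc}) and its amplitude ratio over a half-period by
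\begin{equation}
T=\pi\sqrt{\frac{\xi}{A-\bar A}},\qquad \rho=\exp(-\sigma T).
\end{equation}

\begin{theorem}\label{thm:suff}
Let $\xi<1/\kappa$ and $A>0$.
The gains of CCC (\ref{eq:ccc}) are safe if one of the following holds:
\begin{enumerate}
\item[(i)] $\sigma>0$ and $F/(\kappa\Delta)\le A\le\bar A$;
\item[(ii)] $A>\bar A$ and
\begin{equation}\label{eq:new}
(1+\rho)\frac FA+\rho\,\big(E+\ksf\bar vT\big)\le\kappa\Delta;
\end{equation}
\item[(iii)] $E\le\kappa\Delta$.
\end{enumerate}
In particular, for every $\Phi$ and all $B_k\ge0$, the gains are safe whenever
\begin{equation}\label{eq:Asf}
A\ge A_{\rm sf}=\max\bigg\{\lambda_0,\ \xi\Big(8\kappa+\frac{2M_2/\lambda_0+8\kappa\bar v}{\kappa\Delta}\Big)^2\bigg\}.
\end{equation}
\end{theorem}

Lemma~\ref{lem:err} and Theorem~\ref{thm:suff} are proved in Appendices~A and~B.
Case (i) is the result of~\cite{chen}, and cases (ii) and (iii) are new.
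If $\sigma>0$ and $A\downarrow\bar A$, then $\rho$ and $\rho T$ tend to zero while $E$ stays bounded.
Hence (ii) continues the earlier safety chart through its upper boundary wherever $F<\kappa\Delta\bar A$.
Case (iii) shows that no choice of connectivity gains precludes safety.

\begin{remark}
The proof also covers initial states away from equilibrium.
If $E_2<\kappa\Delta$, then $h\ge0$ along every admissible motion whose initial state satisfies the explicit inequality (\ref{eq:init}) with $\varepsilon=\kappa\Delta$.
Dividing (\ref{eq:init}) by $\omega^2$ shows that any given state with $|e|<\kappa\Delta$ qualifies once $A$ is large enough.
\end{remark}

\begin{remark}
The assumptions (\ref{eq:adm}) involve the CAV's own speed, but Lemma~\ref{lem:err} can be used to verify them.
Let the motion start from an equilibrium, let $a_1\ge-\amin$, and let all speeds ahead stay in $[v_-,v_+]$.
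While the motion is admissible, $\dot D_0=v_1-V(D_0)+e$ keeps $V(D_0)$ in $[v_--E,v_++E]$, and so $v_0\in[v_--2E,v_++2E]$.
If $v_->2E$ and $v_+-v_-+2E<\bar v$, continuity of $v_0$ shows that (\ref{eq:adm}) holds for all time.
\end{remark}

\subsection{The Critical Lag}

An impossibility result needs the safety margins to be small enough for the traffic to exhaust them.
We use the conditions
\begin{equation}\label{eq:margin}
\mu:=\frac{\ksf}{\kappa}<2,\qquad \bar v>2\vc,\qquad \vmax>3\vc,\qquad\text{where}\quad \vc=\frac{2\ksf\Delta}{2-\mu}.
\end{equation}

\begin{theorem}\label{thm:nec}
Assume (\ref{eq:margin}), and let the gains of CCC (\ref{eq:ccc}) be safe. Then
\begin{equation}\label{eq:nec1}
A+B_1>\xi\kappa A .
\end{equation}
If in addition $\xi\kappa\ge\mu/2$, then
\begin{equation}\label{eq:nec2}
(1-\xi\kappa)_+\sqrt{\xi A}\ \ge\ \frac{\xi\amin}{\vc}-1 .
\end{equation}
\end{theorem}

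\begin{corollary}\label{cor:lag}
Assume (\ref{eq:margin}) and $\amin>\kappa\vc$.
For every $\Phi$, safe gains exist if and only if
\begin{equation}
\xi<1/\kappa .
\end{equation}
Moreover, let $A_{\inf}(\xi)$ be the infimum of $A$ over all safe gains.
Then $(1-\xi\kappa)^2A_{\inf}(\xi)$ stays between two positive constants as $\xi\uparrow1/\kappa$.
\end{corollary}

\begin{corollary}\label{cor:stab}
(a) Under (\ref{eq:margin}), safe gains with $A>0$ are plant stable.
(b) For $\Phi=\emptyset$, gains that are safe, plant stable, and string stable exist if and only if $\xi<1/(2\kappa)$. This part does not need (\ref{eq:margin}).
\end{corollary}

The proofs are in Appendices~C and~D.
The benchmark has $\vc=4.8$\,m/s, and the conditions of Corollary~\ref{cor:lag} read $1<2$, $15>9.6$, $30>14.4$, and $7>2.88$.
Its critical lag is therefore $5/3$\,s, whereas $\xi_{\rm cr}\approx0.308$\,s.
So $\xi_{\rm cr}$ is a limit of the certificate (\ref{eq:old}), and CCC itself tolerates much longer lags.
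Unlike $\xi_{\rm cr}$, the critical lag does not vary with $\amin$, $\Delta$, or $\ksf$ within the range of Corollary~\ref{cor:lag}.

It was observed in~\cite{chen} that the certified gains are string stable in most cases.
This does not extend to all safe gains.
For $\Phi=\emptyset$ and $1/(2\kappa)\le\xi<1/\kappa$, safe and plant stable gains exist, but none of them is string stable.

\begin{remark}
The violating motions in the proof of Theorem~\ref{thm:nec} are smooth, have all speeds in $(0,\vmax)$, and satisfy $|a_1|\le\amin$.
If $a_1\le\amax$ is added to (\ref{eq:adm}), then Theorem~\ref{thm:nec} and Corollary~\ref{cor:lag} therefore hold with $\min\{\amin,\amax\}$ in place of $\amin$.
Since $3>2.88$, the critical lag of the benchmark stays the same.
\end{remark}

\begin{remark}\label{rem:mu}
The condition $\mu<2$ cannot be removed.
If $\mu\ge2$, then $B=0$ with large $A$ is safe for every lag; see Appendix~B.
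For $\xi\ge1/\kappa$ these gains are not plant stable, and their guarantee rests on the assumption $v_0\ge0$ in (\ref{eq:adm}).
We do not claim that the other constants in (\ref{eq:margin}) are optimal.
\end{remark}

\subsection{Safe Gains of Moderate Size}

The bound $A_{\rm sf}$ has the right order near the critical lag, but its constant is large.
For the benchmark with $\xi=0.6$\,s and $B=0.384$\,1/s, it is about $5400$\,1/s.
It proves existence and is not meant for tuning.
Much smaller gains can be certified if the predecessor's acceleration is bounded and the speed limit is not reached.

Let $\amax>0$, and let $F_+$ be $F$ with $\amax$ in place of $\amin$.
For $\sigma>0$ and $A>\bar A$, define
\begin{equation}
E_-=\frac{F+\rho F_+}{(1-\rho)A},\qquad E_+=\frac{F_++\rho F}{(1-\rho)A}.
\end{equation}

\begin{theorem}\label{thm:mod}
Let $\ksf=\kappa$, $\xi<1/\kappa$, and $A>\bar A$.
Consider the admissible motions that start from an equilibrium and satisfy $a_1\le\amax$, $v_1<\vmax-E_+$, and $v_k\le\vmax$ for $k\in\Phi$.
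All of them stay in $\mathcal S$ if
\begin{equation}\label{eq:mod}
E_-\le\kappa\Delta .
\end{equation}
If $B_1=\kappa-\xi\kappa^2$, $B_k=0$ for $k\in\Phi$, and (\ref{eq:mod}) fails, then for all sufficiently large $\bar v$ and $\vmax$ one of these motions leaves $\mathcal S$.
\end{theorem}

The proof is in Appendix~E.
Table~\ref{tab:ex} evaluates the new conditions for three designs that (\ref{eq:old}) rejects.
The first doubles the largest distance gain allowed by (\ref{eq:old}) at $\xi=0.2$\,s.
The second has ordinary gains and $\xi>\xi_{\rm cr}$.
Both are safe under (\ref{eq:adm}) alone.
The third has $\xi=0.6$\,s, a lag for which~\cite{chen} employs a safety filter.
It keeps $h\ge0$ without a filter when also $a_1\le3$\,m/s$^2$ and $v_1\le28.3$\,m/s, since $E_+\approx1.66$\,m/s.
By (\ref{eq:plant},\ref{eq:string}), it is plant and string stable as well.

\begin{table}[h]
\caption{Benchmark designs with $\Phi=\emptyset$ and $B_1=\kappa-\xi\kappa^2$ (SI units, $\kappa\Delta=2.4$)}\label{tab:ex}
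\centering
\begin{tabular}{ccccccc}
\toprule
$\xi$ & $A$ & $B_1$ & $A$ allowed by (\ref{eq:old}) & $\rho$ & condition & left-hand side\\
\midrule
$0.20$ & $2$ & $0.528$ & $[0.35,\,0.968]$ & $0.0477$ & (\ref{eq:new}) & $2.381$\\
$0.32$ & $0.57$ & $0.4848$ & none & $1.05\cdot10^{-4}$ & (\ref{eq:new}) & $2.379$\\
$0.60$ & $2$ & $0.384$ & none & $0.383$ & (\ref{eq:mod}) & $2.378$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

Without input limits, CCC can be tuned to be safe for every lag shorter than the time headway of its range policy.
Under explicit conditions on the safety margins, which the benchmark satisfies, no other lag admits safe gains, and the required distance gain diverges at an inverse-square rate as this limit is approached.
With one predecessor, adding plant and string stability restricts the lag to less than half of the headway.
We have not determined the exact set of safe gains at a fixed lag.
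That set, and the critical lag under input limits, are natural next questions.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:err}}

All functions of time that we differentiate are absolutely continuous, and relations between derivatives hold almost everywhere.
Write $\dot V$ for the time derivative of $V(D_0)$, so $|\dot V|\le\kappa\bar v$.
With $y=(v_0-\vmax)_+$ we have
\[
u_0=Ae+d-By,\qquad d=\sum_{k\in\Phi_1}B_k\big(W(v_k)-W(v_0)\big),\qquad |d|\le B\bar v .
\]
Also $ye\le-y^2$, because $V\le\vmax$.

{\em Step 1: an energy inequality.}
Let $\nu=\nu(D_0)$ be a Lipschitz function with values in $[0,\kappa]$, to be chosen later.
Put
\[
z=\nu w-a_0+\lambda e,\qquad \delta=\nu w-\dot V,\qquad c=\frac1\xi-\nu-\lambda,\qquad f=c\nu w+\lambda\dot V-\frac d\xi .
\]
The definition of $\lambda$ gives $\lambda\le c\le1/\xi$ and $c\lambda\le\omega^2$.
From (\ref{eq:sys}),
\begin{align*}
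\dot e&=z-\lambda e-\delta,\\
\dot z&=-c(z-\lambda e)-\omega^2e+\frac B\xi y+f+\nu a_1+\dot\nu w .
\end{align*}
Define
\begin{equation}\label{eq:Q}
Q=\frac12\Big(z^2+\omega^2e^2+\frac B\xi y^2\Big).
\end{equation}
The derivative of $y^2/2$ is $ya_0$, and $z+a_0=\nu w+\lambda e$. Therefore
\[
\dot Q=\Big(-cz^2+c\lambda ze-\lambda\omega^2e^2+\frac{\lambda B}\xi ye\Big)+zf+\frac B\xi y\nu w+z(\nu a_1+\dot\nu w)-\omega^2e\delta .
\]
Since $c\lambda ze\le\frac c2z^2+\frac\lambda2\omega^2e^2$, the first bracket is at most $-\lambda Q$. Thus
\begin{equation}\label{eq:dQ}
\dot Q\le-\lambda Q+zf+\frac B\xi y\nu w+z(\nu a_1+\dot\nu w)-\omega^2e\delta .
\end{equation}
Let $f_0=c\nu+\lambda\kappa+B/\xi$.
Then $|f|\le f_0\bar v$, $B/\xi\le f_0$, and
$f_0+\nu^2=(1/\xi-\lambda)\nu+\lambda\kappa+B/\xi\le(\kappa+B)/\xi$.
It follows that
\begin{equation}\label{eq:f}
f^2+\frac B\xi\nu^2w^2\le(f_0+\nu^2)^2\bar v^2\le M_1^2 .
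\end{equation}

{\em Step 2: the bound $E_1$.}
Take $\nu\equiv0$, so that $|\delta|\le\kappa\bar v$.
By (\ref{eq:dQ},\ref{eq:f}) and the Cauchy--Schwarz inequality,
\[
\dot Q\le-\lambda Q+\sqrt{2Q}\,\sqrt{M_1^2+\omega^2\kappa^2\bar v^2}.
\]
The right-hand side is negative when $\sqrt{2Q}>\omega E_1$.
As $Q(0)=0$, we obtain $\omega|e|\le\sqrt{2Q}\le\omega E_1$.

{\em Step 3: the bound $E_2$.}
Let $\omega>8\kappa$, fix $\varepsilon>E_2$, and put $R=\omega\varepsilon$ and $K=2\kappa(\bar v+\varepsilon)$.
The inequality $\varepsilon>E_2$ is equivalent to
\begin{equation}\label{eq:R}
RM_2/\lambda+2RK<R^2/2 .
\end{equation}
Choose
\[
\nu(D_0)=\kappa\exp\big(-\omega^2(D_0-\Dgo)_+/R\big).
\]
We show that $|e|<\varepsilon$ along every admissible motion with
\begin{equation}\label{eq:init}
Q(0)<R^2/2-2RK .
\end{equation}
By (\ref{eq:R}), this includes the motions that start from an equilibrium.

Almost everywhere on $\{D_0\le\Dgo\}$ we have $\nu=\kappa$ and $\dot\nu=\delta=0$.
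On $\{D_0>\Dgo\}$ we have $\dot V=0$, $\delta=\nu w$, and $\dot\nu=-\omega^2\nu w/R$.
In both cases,
\begin{equation}\label{eq:nu}
\omega^2\delta=-R\dot\nu,\qquad \dot\nu w\le0,\qquad (\kappa-\nu)\dot V=0 .
\end{equation}
Consider an interval $[0,t_1]$ on which $Q\le R^2/2$.
There $|z|\le R$ and $|e|\le\varepsilon$.
With $q=w-e=v_1-V(D_0)$, (\ref{eq:nu}) gives
\[
z\dot\nu w-\omega^2e\delta\le-R\dot\nu w+R\dot\nu e=-Rq\dot\nu .
\]
By (\ref{eq:f}) and the Cauchy--Schwarz inequality, $zf+By\nu w/\xi\le RM_1$.
Hence (\ref{eq:dQ}) yields
\[
\dot Q\le-\lambda Q+R\big(M_1+\nu|a_1|-q\dot\nu\big).
\]

The last two terms are bounded above up to a total derivative.
Indeed, let $P=(2\kappa-\nu)q$, so that $|P|\le K$.
By (\ref{eq:nu}), $\dot P=-q\dot\nu+(2\kappa-\nu)a_1-\kappa\dot V$.
The expression $\nu|a_1|-(2\kappa-\nu)a_1$ is nonpositive for $a_1\ge0$, and it equals $2\kappa|a_1|\le2\kappa\amin$ for $a_1<0$.
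Therefore
\[
\nu|a_1|-q\dot\nu\le\dot P+2\kappa\amin+\kappa^2\bar v .
\]
The function $L=Q-RP$ now satisfies
\[
\dot L\le-\lambda Q+RM_2\le-\lambda L+R(M_2+\lambda K).
\]
So $L\le\max\{L(0),R(M_2/\lambda+K)\}$, and by (\ref{eq:R},\ref{eq:init}),
\[
Q\le\max\{Q(0),RM_2/\lambda\}+2RK<R^2/2\qquad\text{on }[0,t_1].
\]
By continuity, $Q$ never reaches $R^2/2$, and so $|e|<\varepsilon$.
Letting $\varepsilon\downarrow E_2$ completes the proof. \qed

\subsection*{B. Proof of Theorem~\ref{thm:suff} and Remark~\ref{rem:mu}}

Case (i) is (\ref{eq:old}) with $\gamma=\sigma$.
For the other cases, take an admissible motion that starts from an equilibrium.
Extend it to $t<0$ by that equilibrium, with all $v_k=v^*$.

{\em Case (iii).}
By Lemma~\ref{lem:err}, $\kappa(D_0-\Dst)\ge v_0+e\ge v_0-\kappa\Delta$.
Thus $\kappa(D_0-\Dsf)\ge v_0\ge0$, and $\ksf\ge\kappa$ gives $h\ge0$.
If $A\ge A_{\rm sf}$, then $\lambda=\lambda_0$ and $E_2\le\kappa\Delta$, so this case applies.

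{\em Case (ii).}
The impulse response of (\ref{eq:osc}) is
\begin{equation}\label{eq:g}
g(\tau)=\frac{T}{\pi\xi}\exp(-\sigma\tau)\sin\frac{\pi\tau}{T},
\end{equation}
which is positive on $(0,T)$.
A time shift by $T$ multiplies every homogeneous solution by $-\rho$.
Variation of constants therefore gives
\begin{equation}\label{eq:half}
h(t)=-\rho\,h(t-T)+\int_0^Tg(\tau)\,(AY+r)(t-\tau)\,d\tau .
\end{equation}
The same formula for the constant solution $1$ with forcing $A$ shows that $A\int_0^Tg=1+\rho$.

At an equilibrium, $h\ge\ksf\Delta>0$.
Suppose that $t$ is the first time with $h(t)=0$.
Up to this time, $h\ge0$ and $v_0\ge0$ imply $D_0\ge\Dsf$, and hence
\[
Y\ge(\ksf-\kappa)(D_0-\Dsf)+\kappa\Delta\ge\kappa\Delta .
\]
Moreover, $|\dot Y|\le\ksf\bar v$, so $Y(t-\tau)>Y(t-T)-\ksf\bar vT$ for $0<\tau<T$.
Adding $\rho$ times the second bound to the first gives
\[
(1+\rho)\,Y(t-\tau)>\kappa\Delta+\rho\big(Y(t-T)-\ksf\bar vT\big).
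\]
Insert this and $r\ge-F$ into (\ref{eq:half}), and use $h-Y=e\le E$:
\[
h(t)>\kappa\Delta-\rho\,e(t-T)-\rho\,\ksf\bar vT-(1+\rho)\frac FA\ge0 .
\]
This contradicts $h(t)=0$.

{\em Remark~\ref{rem:mu}.}
For $B=0$ and any $\xi>0$, we have $\xi\ddot v_0+\dot v_0+Av_0=AV(D_0)$.
For large $A$, this oscillator has a half-period $T_0\le\Delta/\bar v$ and an amplitude ratio $\rho_0<1$.
The analogue of (\ref{eq:half}), together with $v_0\ge0$, gives
\[
0\le v_0(t)\le(1+\rho_0)\,\kappa\big(D_0(t)+\bar vT_0-\Dst\big)\le2\kappa\big(D_0(t)-\Dsf\big).
\]
Thus $h\ge0$ if $\ksf\ge2\kappa$. \qed

\subsection*{C. Proof of Theorem~\ref{thm:nec}}

We construct violating motions from a flat output of the closed loop, in the sense of~\cite{fliess}.
This treats stable and unstable gains in the same way.
Recall (\ref{eq:poly}) and let $\eta=\ksf m-n$.

\begin{lemma}\label{lem:test}
Assume (\ref{eq:margin}).
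Let $\operatorname{Re}s\ge0$, and let $\Theta=2|\eta(s)|/\mu$ be positive.
If
\begin{equation}\label{eq:test}
|n(s)|\le\Theta,\qquad |p(s)|\le\Theta,\qquad \vc|s\,p(s)|<\amin\Theta,
\end{equation}
then the gains are not safe.
\end{lemma}

\begin{proof}
Choose $v^*>\vc$ such that $2v^*<\bar v$, $3v^*<\vmax$, and $v^*|s\,p(s)|<\amin\Theta$.
Let $D^*=\Dst+v^*/\kappa$.
At this equilibrium, $h$ equals $h^*=\ksf\Delta+(\mu-1)v^*$, and $v^*>\vc$ is equivalent to $h^*<\mu v^*/2$.
Pick $H\in(h^*,\mu v^*/2)$ and set $\zeta=-H/\eta(s)$. Then $|\zeta|<v^*/\Theta$.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$, and equal to $1$ near $1$.
On $[0,\tf]$, with $\partial=d/dt$, define
\[
\phi(t)=\chi(t/\tf)\operatorname{Re}\big(\zeta\exp(s(t-\tf))\big),
\]
\[
D_0=D^*+m(\partial)\phi,\qquad v_0=v^*+n(\partial)\phi,\qquad v_1=v^*+p(\partial)\phi,
\]
together with $a_0=\dot v_0$ and $v_k=v_0$ for $k\in\Phi$.
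This motion starts from the equilibrium, and $\dot D_0=v_1-v_0$.
Furthermore, $m(\partial)(v_0-v^*)=n(\partial)(D_0-D^*)$, which reads
\[
\xi\dot a_0+a_0=A\big(\kappa(D_0-\Dst)-v_0\big)+B_1(v_1-v_0).
\]
So the motion solves (\ref{eq:sys},\ref{eq:ccc}) as long as no policy saturates.

Since $|\exp(s(t-\tf))|\le1$ on $[0,\tf]$, the Leibniz rule gives, for every fixed real polynomial $\Pi$,
\[
\max_{[0,\tf]}|\Pi(\partial)\phi|\le|\zeta\,\Pi(s)|+O(1/\tf)\qquad(\tf\to\infty).
\]
Also $\kappa|m(s)|\le(|\eta(s)|+|n(s)|)/\mu\le3\Theta/2$.
For large $\tf$, (\ref{eq:test}) therefore implies
\[
0<v_0,v_1<2v^*,\qquad |a_1|<\amin,\qquad \kappa(D_0-\Dst)<3v^* .
\]
Hence no policy saturates and the motion is admissible.
Finally, $h=h^*+\eta(\partial)\phi$, so $h(\tf)=h^*-H<0$.
\end{proof}

{\em Proof of (\ref{eq:nec1}).}
Suppose that $A+B_1\le\xi\kappa A$.
If $A=0$, then $B_1=0$.
With $v_k=v_0$ for $k\in\Phi$, the CAV then keeps its equilibrium speed while the predecessor slows to a slightly smaller constant speed, and $h$ eventually becomes negative.

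If $A>0$, the Routh--Hurwitz criterion gives a root $s$ of $p$ with $\operatorname{Re}s\ge0$.
The roots of $m$ have negative real parts, so $m(s)\ne0$.
At this root, $n=-sm$ and $\eta=(\ksf+s)m$.
Thus $|n|<|\eta|\le\Theta$, and Lemma~\ref{lem:test} applies.
In both cases the gains are not safe, a contradiction.

{\em Proof of (\ref{eq:nec2}).}
Use (\ref{eq:nondim}), where now $\theta\ge\mu/2$, and let $l=\mu\theta$.
By (\ref{eq:nec1}), $\Omega=\sqrt{a+b}$ satisfies $\Omega^2>a\theta\ge0$.
At $s=\jj\Omega/\xi$ we have $\xi m=-b+\jj\Omega$, and hence
\[
\xi^2n=a\theta+\jj b\Omega,\qquad \xi^2p=a\theta-\Omega^2,\qquad \xi^2\eta=-(lb+a\theta)+\jj\Omega(l-b).
\]
First, $\xi^2|\eta|\ge lb+a\theta\ge\theta\Omega^2\ge\mu\Omega^2/2$. Therefore $\Theta>0$ and
\begin{equation}\label{eq:b1}
\xi^2\Theta\ge\Omega^2\ge\xi^2|p| .
\end{equation}
Second, with $J=l^2b+(l-b)^2$, expansion gives
\[
\xi^4\Big(|\eta|^2-\frac{\mu^2}4|n|^2\Big)
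=\Big(1-\frac{\mu^2}4\Big)a^2\theta^2+abl(2\theta-l)+\Omega^2\Big(J-\frac{\mu^2}4b^2\Big).
\]
The first two terms are nonnegative because $\mu<2$.
If $l\ge2$, then $J=b^2+l(l-2)b+l^2\ge b^2$.
If $l<2$, then $l\ge\mu^2/2$ gives
\[
J=\Big(\Big(1-\frac l2\Big)b-l\Big)^2+\Big(l-\frac{l^2}4\Big)b^2\ge\frac l2b^2\ge\frac{\mu^2}4b^2 .
\]
So the third term is nonnegative too, and
\begin{equation}\label{eq:b2}
\xi^2\Theta\ge\xi^2|n|\ge b\Omega .
\end{equation}
The first two conditions in (\ref{eq:test}) thus hold.
As the gains are safe, the third must fail, that is, $\vc|sp|\ge\amin\Theta$.
On the other hand, $a\le\sqrt a\,\Omega$ and (\ref{eq:b1},\ref{eq:b2}) give
\[
\xi^3|sp|=\Omega\big(b+(1-\theta)a\big)\le b\Omega+(1-\theta)_+\sqrt a\,\Omega^2\le\xi^2\Theta\big(1+(1-\theta)_+\sqrt a\big).
\]
Combining the last two inequalities proves (\ref{eq:nec2}). \qed

\subsection*{D. Proof of Corollaries~\ref{cor:lag} and~\ref{cor:stab}}

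For $\xi<1/\kappa$, safe gains exist by (\ref{eq:Asf}).
For $\xi\ge1/\kappa$, (\ref{eq:nec2}) would give $\amin\le\vc/\xi\le\kappa\vc$, which is excluded.
For $\xi<1/\kappa$ close to $1/\kappa$, we have $\xi\kappa\ge\mu/2$ and $\xi\amin>\vc$, so (\ref{eq:nec2}) yields
\[
(1-\xi\kappa)^2A_{\inf}(\xi)\ge\frac1\xi\Big(\frac{\xi\amin}{\vc}-1\Big)^2 .
\]
The right-hand side has a positive limit as $\xi\uparrow1/\kappa$.
Also $A_{\inf}\le A_{\rm sf}$, evaluated with $B=0$, and $(1-\xi\kappa)^2A_{\rm sf}$ stays bounded in this limit.
This proves Corollary~\ref{cor:lag}.

Part (a) of Corollary~\ref{cor:stab} follows from (\ref{eq:plant},\ref{eq:nec1}) and $B\ge B_1$.
In part (b), necessity was shown in Section~\ref{sec:stab}.
For sufficiency, let $\xi\kappa<1/2$ and fix any $B_1\ge0$.
Then (\ref{eq:plant},\ref{eq:string},\ref{eq:Asf}) all hold for large $A$. \qed

\subsection*{E. Proof of Theorem~\ref{thm:mod}}

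We apply the standard peak-gain argument~\cite{boyd} to (\ref{eq:osc}).
Initially $D_0<\Dgo$, because $v^*=v_1(0)<\vmax$.
As long as $D_0\le\Dgo$, we have $Y=\kappa\Delta$ and $h=\kappa\Delta+e$.
Since $W(v_k)=v_k$ for all $k\in\Phi_1$, we also have $-F\le r\le F_+$.
With $e(0)=\dot e(0)=0$ and $g$ from (\ref{eq:g}),
\[
e(t)=\int_0^tg(\tau)\,r(t-\tau)\,d\tau .
\]
Here $\rho<1$, $g(\tau+T)=-\rho g(\tau)$, and $A\int_0^Tg=1+\rho$.
Summing the geometric series gives
\[
\int_0^\infty g_+=\frac1{(1-\rho)A},\qquad \int_0^\infty(-g)_+=\frac\rho{(1-\rho)A}.
\]
Hence $-E_-\le e\le E_+$.
At a first time with $D_0=\Dgo$ we would have $\dot D_0=v_1-\vmax+e<0$, which is impossible.
So $h\ge\kappa\Delta-E_-$ along the whole motion, which proves the first claim.

For the second claim, $r=\xi\kappa a_1$, and $E_\pm$ do not depend on $\bar v$ or $\vmax$.
In the system without saturation, take $v_k=v_0$ for $k\in\Phi$.
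Set $a_1(\tf-\tau)=-\amin$ where $g(\tau)>0$, and $a_1(\tf-\tau)=\amax$ elsewhere.
Then $e(\tf)\to-E_-$ as $\tf\to\infty$, so we can fix $\tf$ with $e(\tf)<-\kappa\Delta$.
The deviations from the equilibrium on $[0,\tf]$ are bounded and do not depend on $v^*$.
Choose $v^*$ so large that all speeds stay positive.
For all sufficiently large $\bar v$ and $\vmax$, no policy saturates and the motion meets every assumption of the theorem, while $h(\tf)<0$. \qed

\begin{thebibliography}{99}

\bibitem{zhang} L.~Zhang and G.~Orosz, ``Motif-based design for connected vehicle systems in presence of heterogeneous connectivity structures and time delays,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~17, no.~6, pp.~1638--1651, 2016.

\bibitem{ge} J.~I. Ge, S.~S. Avedisov, C.~R. He, W.~B. Qin, M.~Sadeghpour, and G.~Orosz, ``Experimental validation of connected automated vehicle design among human-driven vehicles,'' \emph{Transp. Res. Part C}, vol.~91, pp.~335--352, 2018.

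\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{nguyen} Q.~Nguyen and K.~Sreenath, ``Exponential control barrier functions for enforcing high relative-degree safety-critical constraints,'' in \emph{American Control Conf.}, 2016, pp.~322--328.

\bibitem{xiao} W.~Xiao and C.~Belta, ``Control barrier functions for systems with high relative degree,'' in \emph{IEEE Conf. Decision and Control}, 2019, pp.~474--479.

\bibitem{he} C.~R. He and G.~Orosz, ``Safety guaranteed connected cruise control,'' in \emph{IEEE Int. Conf. Intell. Transp. Syst.}, 2018, pp.~549--554.

\bibitem{molnar} T.~G. Molnar, G.~Orosz, and A.~D. Ames, ``On the safety of connected cruise control: Analysis and synthesis with control barrier functions,'' in \emph{IEEE Conf. Decision and Control}, 2023, pp.~1106--1111.

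\bibitem{itsc} Y.~Chen, G.~Orosz, and T.~G. Molnar, ``Safety-critical connected cruise control: Leveraging connectivity for safe and efficient longitudinal control of automated vehicles,'' in \emph{IEEE Int. Conf. Intell. Transp. Syst.}, 2024, pp.~110--115.

\bibitem{lunze} J.~Lunze, ``Adaptive cruise control with guaranteed collision avoidance,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~20, no.~5, pp.~1897--1907, 2019.

\bibitem{theodosis} D.~Theodosis, A.~Samii, and N.~Bekiaris-Liberis, ``A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees,'' arXiv:2607.24228, 2026.

\bibitem{chen} Y.~Chen, G.~Orosz, and T.~G. Molnar, ``Safe and stable connected cruise control for connected automated vehicles with response lag,'' arXiv:2409.06884, 2024.

\bibitem{ccta} Y.~Chen, T.~G. Molnar, and G.~Orosz, ``Feasible safe connected cruise control with backstepping control barrier functions,'' in \emph{IEEE Conf. Control Technology and Applications}, 2025.

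\bibitem{acc} Y.~Chen, T.~G. Molnar, and G.~Orosz, ``Lag-compensating control barrier functions for feasible safety-critical control,'' in \emph{American Control Conf.}, 2026.

\bibitem{darbha} S.~Darbha, S.~Konduri, and P.~R. Pagilla, ``Benefits of V2V communication for autonomous and connected vehicles,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~20, no.~5, pp.~1954--1963, 2019.

\bibitem{ma} G.~Ma, P.~R. Pagilla, and S.~Darbha, ``Parasitic actuation delay limits the minimum employable time headway in connected and autonomous vehicles,'' arXiv:2509.20722, 2025.

\bibitem{fliess} M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness and defect of non-linear systems: Introductory theory and examples,'' \emph{Int. J. Control}, vol.~61, no.~6, pp.~1327--1361, 1995.

\bibitem{boyd} S.~P. Boyd and C.~H. Barratt, \emph{Linear Controller Design: Limits of Performance}. Prentice Hall, 1991.

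\end{thebibliography}

\end{document}
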